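# The Sample Complexity of Learning the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider large-margin classification with a kernel that is chosen from a given family using the training data, and determine how many examples this requires. For a fixed kernel bounded by $B$ and margin $\gamma$, the answer is governed by $a=B/\gamma^2$. For a family of pseudodimension $d$, the known bound replaces $a$ by $a+d$ up to logarithmic factors, and it has been open whether this is the correct behavior. We show that it is not for linear combinations of $d$ kernels with arbitrary real weights, where the optimal complexity term is $\Theta(a+\sqrt{ad})$. For general families of pseudodimension $d$ it is $\Theta(a+d\log a)$. Both results are tight up to absolute constants, in the agnostic and in the realizable case. For Gaussian kernels on $\mathbb R^\ell$ with a learned covariance matrix and an offset, the term is $a+\ell\min\{\ell,a\}$ up to logarithmic factors.

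## 1 Introduction

A kernel classifier performs well only if its kernel suits the problem. A suitable kernel is rarely known in advance, so it is common to specify a family of kernels and let the learner select one together with the classifier. This freedom has to be paid for with additional training examples.

The standard estimate of this price is due to Srebro and Ben-David [16]. With a single kernel, estimation error $\epsilon$ is achieved with $O(a/\epsilon^2)$ examples, where $a=B/\gamma^2$. They showed that $\tilde O((a+d)/\epsilon^2)$ examples suffice for a family of pseudodimension $d$. Their main applications were linear combinations of $d$ base kernels and Gaussian kernels with a learned covariance matrix. They gave no matching lower bounds, which left open whether the additive form describes the true sample complexity.

In this work we answer this question for the general bound and for both applications. The table lists the term that multiplies $1/\epsilon^2$ in the agnostic case and $1/\epsilon$ in the realizable case.

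| Kernel family | Bound of [16] | This work |
|---|---|---|
| Linear combinations of $d$ kernels | $\tilde O(a+d)$ | $\Theta(a+\sqrt{ad})$ |
| Pseudodimension $d$ | $\tilde O(a+d)$ | $\Theta(a+d\log a)$ |
| Gaussians on $\mathbb R^\ell$ with an offset | $\tilde O(a+\ell^2)$ | $\tilde\Theta(a+\ell\min\{\ell,a\})$ |

In the first two rows the upper bound holds for every family of the given kind, and the lower bound holds for some such family, for all $a\ge2$ and $d\ge1$.

The first row is our main result. It shows that the cost of learning a linear combination is the geometric mean of the margin term and the number of kernels. The second row identifies the one logarithm that is needed in general. The third shows that, at a fixed margin, learning a full covariance matrix has a cost nearly linear in the input dimension.

### 1.1 Related previous work

**Learning the Kernel.** Lanckriet et al. [9] proposed learning a linear combination of kernels by semidefinite programming. The first generalization bounds appeared there and in [4]. The additive bound of [16] is based on covering numbers and contains factors $\log m$ and $\log^2m$, where $m$ is the sample size. Ying and Campbell [17] used Rademacher chaos to obtain the multiplicative term $\tilde O(ad)$.

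Better bounds are known when the weights satisfy a norm constraint. In particular, Cortes et al. [5] obtained $O(a\log d)$ for convex combinations, and Kloft and Blanchard [8] proved fast rates under $\ell_p$ constraints. These results do not cover the general linear family, in which the combination only has to be a bounded kernel. To our knowledge, the bound of [16] has remained the best published one for that family and for Gaussians with a full covariance matrix.

**Techniques.** The idea of covering the kernels and then treating each of them separately comes from [16]. Chaining for the chaos process was brought to this problem in [17], and concentration bounds for the Rademacher average of a finite union of classes appear, for example, in [12]. Our volume argument follows the analysis by Blum and Kalai [3] of Cover's universal portfolios [6]. The mistake bound uses the weighted majority algorithm [11] and the progress argument for online maximum-margin classifiers [10]. For Gaussians we combine the two random feature constructions of Rahimi and Recht [15].

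The main new step is to replace each kernel by a much larger one that dominates it, rather than by one that approximates it. Inflating the kernels by a factor $1+s$ multiplies the margin term by $1+s$, but reduces the cost of choosing among them to $d/s$. Balancing the two gives $\sqrt{ad}$.

Section 2 contains the setup and the covering lemmas. Sections 3, 4 and 5 treat the three rows of the table, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Formal Setup

Examples are pairs $(x,y)\in X\times\{-1,1\}$. A kernel is a symmetric positive semidefinite function on $X\times X$. It is *bounded by $B$* if $K(x,x)\le B$ for all $x$, which implies $|K(x,x')|\le B$. We write $\|\cdot\|_K$ for the norm of its reproducing kernel Hilbert space and $\mathcal F_K$ for the unit ball. For any feature map $\phi$ of $K$, this ball consists of the functions $\langle w,\phi(\cdot)\rangle$ with $\|w\|\le1$. Concatenating and rescaling feature maps shows that, for kernels $K,K'$ and $t>0$,
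$$\mathcal F_K\subseteq\mathcal F_{K+K'},\qquad \mathcal F_{tK}=\sqrt t\,\mathcal F_K.\tag{1}$$

The learner is given a family $\mathcal K$ of kernels bounded by $B$ and a margin $\gamma>0$. We put $\mathbb H=\bigcup_{K\in\mathcal K}\mathcal F_K$ and assume throughout that
$$a=B/\gamma^2\ge2.$$
Logarithms are natural unless indicated. The constants $c,C$ and those hidden in asymptotic notation are absolute. We make the usual measurability assumptions.

For a distribution $P$ and an i.i.d. sample $z=((x_i,y_i))_{i\le m}$, let
$$er(h)=P\{yh(x)\le0\},\qquad er^\gamma(h)=P\{yh(x)<\gamma\},$$
and let $\widehat{er}^\gamma_z(h)$ be the fraction of the sample with $y_ih(x_i)<\gamma$.

**Definition 1.** The *agnostic sample complexity* $m_{\rm agn}(\epsilon,\delta)$ is the least $m$ for which some learner, for every $P$, outputs with probability at least $1-\delta$ a classifier with error at most $\inf_{h\in\mathbb H}er^\gamma(h)+\epsilon$. The *realizable sample complexity* $m_{\rm real}(\epsilon,\delta)$ is defined in the same way, using only those $P$ for which $er^\gamma(h)=0$ for some $h\in\mathbb H$.

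**Definition 2.** Points $x_1,\dots,x_n$ are *$\gamma$-shattered* if for every $y\in\{-1,1\}^n$ some $h\in\mathbb H$ satisfies $y_ih(x_i)\ge\gamma$ for all $i$. The *margin dimension* $M_\gamma(\mathcal K)$ is the largest size of a $\gamma$-shattered set.

**Definition 3.** The *linear dimension* of $\mathcal K$ is the dimension of its linear span. Its *pseudodimension* [16] is the largest $n$ for which there are pairs $(x_i,x_i')$ and thresholds $t_i$, $i\le n$, such that the $n$ statements $K(x_i,x_i')>t_i$ take all $2^n$ truth patterns as $K$ ranges over $\mathcal K$.

Any family of linear combinations of $d$ base kernels has linear dimension at most $d$, whatever the signs and sizes of the weights.

We say that the *margin bound holds with complexity $\Phi$* if, for every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\forall h\in\mathbb H:\quad er(h)\le\widehat{er}^\gamma_z(h)+\sqrt{\frac\Phi m}+\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{2}$$
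The next lemma collects known relations between these notions.

**Lemma 1.** *Let $M=M_\gamma(\mathcal K)$ and $\epsilon,\delta<1/100$.*

1. *$m_{\rm real}=O((M+\log(1/\delta))/\epsilon)$.*
2. *If the margin bound holds with complexity $\Phi$ for all $m$, then $m_{\rm agn}=O((\Phi+\log(1/\delta))/\epsilon^2)$.*
3. *If $M\ge2$, then $m_{\rm real}=\Omega((M+\log(1/\delta))/\epsilon)$ and $m_{\rm agn}=\Omega((M+\log(1/\delta))/\epsilon^2)$.*

*Proof.* Associate with $h$ the partial classifier that equals $\operatorname{sign}h(x)$ where $|h(x)|\ge\gamma$ and is undefined elsewhere. This partial class has VC dimension $M$. By [1], every partial class of VC dimension $M$ has a learner whose error on realizable distributions is $O((M+\log(1/\delta))/m)$ with probability $1-\delta$. This gives the first claim.

For the second, let $\hat h$ minimize $\widehat{er}^\gamma_z$ and fix $h^*$ with nearly minimal $er^\gamma$. Combine (2) for $\hat h$, the inequality $\widehat{er}^\gamma_z(\hat h)\le\widehat{er}^\gamma_z(h^*)$, and Hoeffding's inequality for $h^*$.

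For the third, consider distributions supported on a shattered set. The error of any labeling of this set equals $er^\gamma(h)$ for some $h\in\mathbb H$. A learner for $\mathcal K$ therefore learns the class of all labelings of $M$ points, and the classical lower bounds [2, Theorems 5.2 and 5.3] apply. ∎

We also use a standard consequence of Sauer's lemma [2]. A list of $H$ affine inequalities in $k$ real variables has at most
$$\sum_{i\le k}\binom Hi\tag{3}$$
truth patterns. This number is at most $(H+1)^k$, and at most $(eH/k)^k$ when $H\ge k$.

### 2.2 From covers of kernels to margin bounds

For $\mathbf x\in X^m$, let $K_{\mathbf x}$ be the Gram matrix of $K$, and let $\sigma$ be uniform on $\{-1,1\}^m$. For a set $\mathcal C$ of kernels define
$$U_{\mathbf x}(\mathcal C)=\frac1m\,\mathbb E_\sigma\sup_{K\in\mathcal C}\sigma^\top K_{\mathbf x}\sigma .$$
A single kernel bounded by $B$ has $U_{\mathbf x}=\operatorname{tr}(K_{\mathbf x})/m\le B$.

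**Lemma 2.** *Suppose that for every $\mathbf x\in X^m$ the family $\mathcal K$ is a union of at most $N$ sets, each with $U_{\mathbf x}\le U$. Put*
$$\Phi=\left(2\sqrt U/\gamma+\sqrt{2\log N}\right)^2 .$$
*Then the margin bound holds with complexity $\Phi$ at sample size $m$. Moreover, if some $m$ points are $\gamma$-shattered, then $m\le\Phi$.*

*Proof.* Let $\psi$ equal $1/2$ on $(-\infty,0]$, equal $-1/2$ on $[\gamma,\infty)$, and be linear in between. Fix $z$, let $\mathcal C_1,\dots,\mathcal C_N$ be the corresponding sets, and define
$$Z_j=\sup_{K\in\mathcal C_j}\ \sup_{h\in\mathcal F_K}\frac1m\sum_i\sigma_i\psi(y_ih(x_i)).$$
The function $\psi$ is $1/\gamma$-Lipschitz. The contraction lemma [13, Lemma 5.7] and Jensen's inequality give
$$\mathbb EZ_j\le\frac1{\gamma m}\mathbb E\sup_{K\in\mathcal C_j}\sqrt{\sigma^\top K_{\mathbf x}\sigma}\le\frac{\sqrt U}{\gamma\sqrt m}.$$
Changing one sign changes $Z_j$ by at most $1/m$. By the bounded differences inequality, $\mathbb Ee^{\lambda(Z_j-\mathbb EZ_j)}\le e^{\lambda^2/(8m)}$ for all $\lambda$. Hence
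$$\mathbb E\max_jZ_j\le\frac{\sqrt U}{\gamma\sqrt m}+\sqrt{\frac{\log N}{2m}}=\frac12\sqrt{\frac\Phi m}.\tag{4}$$

The left side is the empirical Rademacher complexity of the losses $\psi(yh(x))+1/2$, $h\in\mathbb H$. These losses lie between the indicators of $yh(x)\le0$ and of $yh(x)<\gamma$. The Rademacher bound for $[0,1]$-valued classes [13, Theorem 3.3] therefore gives (2).

If the $x_i$ are shattered, set all $y_i=1$. For each $\sigma$ there is an $h$ with $\sigma_ih(x_i)\le-\gamma$ for all $i$. Thus $\max_jZ_j=1/2$, and (4) gives $m\le\Phi$. ∎

### 2.3 Covers of various families of kernels

For a linear family, we show that an inflated random kernel has a good chance of dominating any given one.

**Lemma 3.** *Let $\mathcal K$ have linear dimension at most $d$. There is a probability measure $\mu$ on kernels bounded by $B$ such that, for every $K\in\mathcal K$ and every $s>0$,*
$$\mu\{L:\ \mathcal F_K\subseteq\mathcal F_{(1+s)L}\}\ge e^{-d/s}.$$

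*Proof.* The supremum norm is a norm on the finite-dimensional span of $\mathcal K$. The closed convex hull $\mathcal D$ of $\mathcal K$ is therefore compact, and it consists of kernels bounded by $B$. Let $d'\le d$ be the dimension of its affine hull. Let $\mu$ be the normalized $d'$-dimensional volume on $\mathcal D$, or a point mass if $d'=0$.

By convexity, $\mathcal D$ contains the set
$$\frac1{1+s}K+\frac s{1+s}\mathcal D .$$
This set has measure $(1+1/s)^{-d'}\ge e^{-d/s}$. Each $L$ in it satisfies $(1+s)L=K+sK'$ for some kernel $K'$, so the inclusion follows from (1). ∎

For a family of finite pseudodimension we use a partition whose size does not depend on the sample size.

**Lemma 4.** *Let $\mathcal K$ have pseudodimension at most $d$, where $d\ge1$, and let $0<\eta\le1$. For every $\mathbf x\in X^m$, the family is a union of at most $(11/\eta)^{2d}$ sets, each with*
$$U_{\mathbf x}\le B\big(1+60\,d\,\eta\log(44/\eta)\big).$$

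*Proof.* We identify kernels with their Gram matrices. Haussler's theorem [7] states that a $[0,1]$-valued class of pseudodimension $d$ contains at most $e(d+1)(2e/\alpha)^d$ functions that are pairwise $\alpha$-separated in $L_1$ of a probability measure.

Apply it to the functions $(K+B)/(2B)$ under the uniform measure on the pairs $(x_i,x_j)$. If $\|K-K'\|_F>\eta Bm$, the mean squared difference of the rescaled functions exceeds $\eta^2/4$, and so does their $L_1$ distance. A maximal separated set is thus a Frobenius cover of radius $\eta Bm$, with size at most
$$e(d+1)(8e/\eta^2)^d\le(11/\eta)^{2d}.$$
Take such a cover for every $\eta_r=2^{-r}\eta$, $r\ge0$, and let $\pi_rK$ be an element of it nearest to $K$.

For a symmetric matrix $A$ put $Q(A)=\sum_{i\ne j}\sigma_i\sigma_jA_{ij}$. Then $\mathbb EQ(A)=0$ and $\mathbb EQ(A)^2\le2\|A\|_F^2$. Hypercontractivity [14, Theorem 9.21] gives $\|Q(A)\|_p\le(p-1)\|Q(A)\|_2$ for $p\ge2$. Taking $p=2+\log n$, we obtain for any $n$ matrices
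$$\mathbb E\max_{k\le n}|Q(A_k)|\le n^{1/p}\max_k\|Q(A_k)\|_p\le4(1+\log n)\max_k\|A_k\|_F .$$

There are at most $(11/\eta_r)^{4d}$ differences $\pi_rK-\pi_{r-1}K$, each of norm at most $3\eta_rBm$. Since $\pi_rK\to K$,
$$\mathbb E\sup_{K\in\mathcal K}|Q(K-\pi_0K)|\le\sum_{r\ge1}60\,d\,\eta_rBm\log\frac{11}{\eta_r}=60\,d\,\eta Bm\log\frac{44}\eta .$$

Partition $\mathcal K$ according to the value $L$ of $\pi_0K$. On each part,
$$\sigma^\top K\sigma=\operatorname{tr}K+Q(L)+Q(K-L).$$
The first term is at most $Bm$. The second does not depend on $K$ and has mean zero. The third was bounded above. ∎

Finally, for a positive semidefinite $\ell\times\ell$ matrix $A$ let
$$G_A(x,x')=\exp\big(-(x-x')^\top A(x-x')\big),\qquad \mathcal G_\ell=\{1+G_A:\ A\succeq0\}.$$
The added constant supplies the offset of the classifier, and the family is bounded by $B=2$. The following lemma is proved in Appendix A.

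**Lemma 5.** *For every $\mathbf x\in(\mathbb R^\ell)^m$ we have $U_{\mathbf x}(\mathcal G_\ell)\le C\ell\log(2m)$.*

## 3 Linear Combinations of Kernels

We first show that any uniform guarantee for a single kernel extends to a linear family.

**Theorem 1.** *Let $\mathcal K$ have linear dimension at most $d$. Let $E_K$ be events indexed by kernels, such that $\mathcal F_K\subseteq\mathcal F_{K'}$ implies $E_K\subseteq E_{K'}$. Then, for every $s>0$,*
$$\Pr\Big(\bigcup_{K\in\mathcal K}E_K\Big)\le e^{d/s}\sup\big\{\Pr(E_{K'}):\ K'\text{ is bounded by }(1+s)B\big\}.$$

*Proof.* Take $\mu$ from Lemma 3. If $E_K$ occurs for some $K\in\mathcal K$, then $E_{(1+s)L}$ occurs for a set of $L$ of measure at least $e^{-d/s}$. Therefore
$$\mathbf 1\Big[\bigcup_{K\in\mathcal K}E_K\Big]\le e^{d/s}\int\mathbf 1[E_{(1+s)L}]\,d\mu(L).$$
Take expectations and apply Fubini's theorem. ∎

**Theorem 2.** *Let $\mathcal K$ have linear dimension at most $d$, where $d\ge1$. With probability at least $1-\delta$, every $h\in\mathbb H$ satisfies*
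$$er(h)\le\widehat{er}^\gamma_z(h)+\frac{2\sqrt a+3(ad)^{1/4}}{\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}} .$$

*Proof.* Let $E_K$ be the event that $er(h)>\widehat{er}^\gamma_z(h)+\epsilon$ for some $h\in\mathcal F_K$, where
$$\epsilon=2\sqrt{\frac{(1+s)a}m}+\sqrt{\frac{d/s+\log(1/\delta)}{2m}} .$$
For a kernel $K'$ bounded by $(1+s)B$, Lemma 2 with $N=1$ gives $\Pr(E_{K'})\le\delta e^{-d/s}$. By Theorem 1, the union of the events over $\mathcal K$ has probability at most $\delta$.

Choose $s=\sqrt{d/a}$, so that $sa=d/s=\sqrt{ad}$. The claim follows from the subadditivity of the square root and $2+1/\sqrt2<3$. ∎

The same measure $\mu$ gives an online learner, which in turn bounds the margin dimension.

**Theorem 3.** *Let $\mathcal K$ have linear dimension at most $d$, where $d\ge1$. There is a deterministic online learner that makes at most $3a+6\sqrt{ad}$ mistakes on every sequence that some $h\in\mathbb H$ classifies with margin $\gamma$. In particular, $M_\gamma(\mathcal K)\le3a+6\sqrt{ad}$.*

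*Proof.* The learner stores the set $S$ of examples on which it has erred. For a kernel $L$ let
$$J_S(L)=\min\big\{\|f\|_L^2:\ yf(x)\ge1\text{ for all }(x,y)\in S\big\},$$
with $J_S(L)=\infty$ if there is no such $f$. When the value is finite, let $f_{S,L}$ be the minimizer. The learner predicts by a majority vote of $\operatorname{sign}f_{S,L}(x)$ with weights $2^{-BJ_S(L)}d\mu(L)$. The total weight is initially $1$.

Suppose the learner errs on $(x,y)$, and let $S'=S\cup\{(x,y)\}$. At least half of the weight lies on kernels $L$ with $yf_{S,L}(x)\le0$. Consider such an $L$ with $J_{S'}(L)<\infty$. Then
$$1\le y\,(f_{S',L}-f_{S,L})(x)\le\sqrt B\,\|f_{S',L}-f_{S,L}\|_L .$$
The function $f_{S,L}$ is the point of least norm in a convex set containing $f_{S',L}$. Hence
$$J_{S'}(L)\ge J_S(L)+\|f_{S',L}-f_{S,L}\|_L^2\ge J_S(L)+1/B .$$
The weight of $L$ is thus at least halved, and it vanishes if $J_{S'}(L)=\infty$. No weight increases. After $n$ mistakes the total weight is therefore at most $(3/4)^n$.

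Now let $h\in\mathcal F_K$, with $K\in\mathcal K$, classify the sequence with margin $\gamma$. If $\mathcal F_K\subseteq\mathcal F_{(1+s)L}$, then $\|h\|_L^2\le1+s$. Since $h/\gamma$ is feasible, $BJ_S(L)\le(1+s)a$. Lemma 3 gives
$$(3/4)^n\ge e^{-d/s}\,2^{-(1+s)a}.$$
With $s=\sqrt{d/a}$ we obtain
$$n\le\frac{a\log2+(1+\log2)\sqrt{ad}}{\log(4/3)}\le3a+6\sqrt{ad}.$$

On a $\gamma$-shattered set an adversary can contradict every prediction, which proves the last claim. ∎

We now show that these bounds are optimal.

**Theorem 4.** *Let $d\ge1$, $a\ge2$, $\epsilon,\delta<1/100$ and $\Phi=a+\sqrt{ad}$. Every family of linear dimension at most $d$ satisfies*
$$M_\gamma(\mathcal K)=O(\Phi),\qquad m_{\rm agn}=O\Big(\frac{\Phi+\log(1/\delta)}{\epsilon^2}\Big),\qquad m_{\rm real}=O\Big(\frac{\Phi+\log(1/\delta)}{\epsilon}\Big).\tag{5}$$
*There is such a family for which all three bounds are attained up to absolute constants.*

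*Proof.* The upper bounds follow from Theorems 2 and 3 and Lemma 1. For the lower bounds, by Lemma 1 it suffices to shatter $\max\{2,\Phi/5\}$ points.

Let $b=\lfloor a\rfloor$ and $n=\max\{1,\lfloor\sqrt{d/b}\rfloor\}$. Let $X$ consist of $b$ blocks of $n$ points, and write $j(x)$ for the block of $x$. For a labeling $y:X\to\{-1,1\}$, let $K_y$ be the kernel with feature map
$$\phi_y(x)=\sqrt B\,y(x)\,e_{j(x)}\in\mathbb R^b .$$
These kernels are bounded by $B$. If $n=1$, they all coincide. If $n>1$, they are block diagonal and span a space of dimension at most $bn^2\le d$.

The unit vector $w=(1,\dots,1)/\sqrt b$ satisfies
$$y(x)\langle w,\phi_y(x)\rangle=\sqrt{B/b}\ge\gamma$$
for all $x$, so all $bn$ points are shattered. We have $bn\ge\max\{2,a/2\}$ and $bn\ge\sqrt{bd}/2\ge\sqrt{ad/8}$. Hence $\Phi\le(2+\sqrt8)\,bn\le5bn$. ∎

**Discussion:** Up to $a$ base kernels can be combined with arbitrary weights at the cost of a constant factor. Beyond that point, the cost grows as the square root of their number.

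1. The improvement over earlier approaches is polynomial. A bound that uses only the Rademacher complexity of $\mathbb H$ has the form $a\,f(d)$, and Theorem 4 at $a=2$ forces $f(d)=\Omega(\sqrt d)$. For $d=a^2$, such bounds and the additive bound give at best $a^2$. The correct value is $a^{3/2}$.
2. Theorem 2 is uniform over $\mathbb H$, so it applies to any algorithm that selects a bounded combination and a classifier. The learner does not need to sample from $\mu$.
3. Theorem 1 is not tied to a particular loss or rate. Suppose a guarantee fails with probability at most $\exp(\lambda B'/\gamma^2-u)$ for every $B'$ and every kernel bounded by $B'$. Taking $s=\sqrt{d/(\lambda a)}$ shows that it fails for the whole family with probability at most $\exp(\lambda a+2\sqrt{\lambda ad}-u)$.

## 4 Kernel Families of Finite Pseudodimension

Lemma 3 relies on linear structure. For general families we use the partition of Lemma 4 instead.

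**Theorem 5.** *Let $\mathcal K$ have pseudodimension at most $d$, where $d\ge1$. With probability at least $1-\delta$, every $h\in\mathbb H$ satisfies*
$$er(h)\le\widehat{er}^\gamma_z(h)+\frac{2\sqrt a+18\sqrt{d\log(44a)}}{\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}} .$$
*Moreover, $M_\gamma(\mathcal K)\le\big(2\sqrt a+18\sqrt{d\log(44a)}\big)^2$.*

*Proof.* Lemma 4 with $\eta=1/a$ gives
$$U/\gamma^2=a+60\,d\log(44a),\qquad \log N\le2d\log(11a).$$
Apply Lemma 2 and use $2\sqrt{60}+2<18$. ∎

To show that the remaining logarithm is necessary, we construct a family in which each parameter stores about $\log a$ labels.

**Lemma 6.** *Let $a\ge480$, $k\ge1$ and $n=\lfloor\frac13\log_2(a/60)\rfloor$. There is a family of pseudodimension less than $6k$ that $\gamma$-shatters $kn$ points.*

*Proof.* By rescaling, assume $B=1$, so that $\gamma^2=1/a$. Put $q=2^n$ and $T=2q^3\le a/30$. For $s\in\{0,\dots,q-1\}$ define
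$$u(s)=2qs^2+s\in[0,T).$$
Since $s+s'<2q$, the sum $u(s)+u(s')$ determines both $s+s'$ and $s^2+s'^2$. It therefore determines the unordered pair $\{s,s'\}$.

Fix a bijection $\beta:\{0,\dots,q-1\}\to\{-1,1\}^n$ and let $X=\{1,\dots,k\}\times\{1,\dots,n\}$. For $\theta\in\{0,\dots,q-1\}^k$, write $u_j=u(\theta_j)$ and define the feature map
$$\phi_\theta(j,l)=\Big(e^{-u_j/T}/\sqrt2,\ \gamma\,\beta_l(\theta_j)\Big)\in\mathbb R^2 .$$
Its kernel $K_\theta$ is bounded by $1/2+\gamma^2\le1$. As $\theta$ varies, the second coordinate realizes every labeling of $X$ with margin $\gamma$.

It remains to bound the pseudodimension. With $g(v)=e^{-v/T}/2$, we have
$$\big|K_\theta\big((j,l),(j',l')\big)-g(u_j+u_{j'})\big|=\gamma^2 .$$
For integers $0\le v<2T$,
$$g(v)-g(v+1)\ge\frac{e^{-2}}{2T}\ge\frac{15}{e^2a}>2\gamma^2 .$$

Fix a pair of points $(j,l),(j',l')$ and a threshold $t$. Let $\tau$ be the least integer $v\in[0,2T)$ with $g(v)-\gamma^2\le t$, or $\tau=2T$ if there is none. There are three cases.

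- If $u_j+u_{j'}<\tau$, the kernel value exceeds $t$.
- If $u_j+u_{j'}>\tau$, the kernel value is less than $g(\tau)-\gamma^2\le t$.
- If $u_j+u_{j'}=\tau$, the unordered pair $\{\theta_j,\theta_{j'}\}$ is determined. Whether $u_j>u_{j'}$ then determines the ordered pair, and with it the kernel value.

Each comparison with a threshold is thus a function of three affine inequalities in $(u_1,\dots,u_k)$. By (3), any $6k$ comparisons have at most $(18e)^k<2^{6k}$ truth patterns. ∎

**Theorem 6.** *Let $d\ge1$, $a\ge2$, $\epsilon,\delta<1/100$ and $\Phi=a+d\log a$. Every family of pseudodimension at most $d$ satisfies (5). There is such a family for which all three bounds are attained up to absolute constants.*

*Proof.* The upper bounds follow from Theorem 5 and Lemma 1. For the lower bounds, consider three families of pseudodimension at most $d$.

- The single kernel $B\cdot\mathbf 1[x=x']$ shatters $\lfloor a\rfloor\ge2$ points.
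- The kernels $B\,y(x)y(x')$, where $y$ ranges over the labelings of $d$ points, shatter these points. There are at most $2^d$ of them, so their pseudodimension is at most $d$.
- If $d\ge6$ and $a\ge480$, Lemma 6 with $k=\lfloor d/6\rfloor$ shatters $\Omega(d\log a)$ points.

If $d<6$ or $a<480$, then $d\log a=O(a+d)$. In every case, the best of these families has margin dimension $\Omega(\Phi)$, and Lemma 1 applies. ∎

**Discussion:**

1. The additive bound of [16] has the correct polynomial behavior when only the pseudodimension is known. Its logarithms in the sample size can all be removed, and the margin term keeps the constant $2$ of the usual single-kernel bound.
2. The factor $\log a$ cannot be removed, even for kernels of rank two. By Theorem 4, it does not arise for linear families.

## 5 Gaussian Kernels with a Learned Covariance

The family $\mathcal G_\ell$ has pseudodimension at most $\ell(\ell+1)/2$, because comparing a kernel value with a threshold is an affine inequality in $A$ [16]. Lemma 5 gives a second bound, which is nearly linear in $\ell$. Together they determine the margin dimension up to a logarithm.

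**Theorem 7.** *Let $\ell\ge2$ and $a=2/\gamma^2\ge50$. For $\mathcal G_\ell$, the margin bound holds with complexity*
$$C\min\{a\ell\log(2m),\ a+\ell^2\log(2\ell)\}.$$
*Moreover,*
$$c\,\big(a+\ell\min\{\ell,a\}\big)\le M_\gamma(\mathcal G_\ell)\le C\big(a+\ell\min\{\ell,a\}\log(2\ell)\big).$$

*Proof.* Lemma 5 and Lemma 2 with $N=1$ give the first term of the minimum. They also show that a shattered set of size $m$ satisfies $m\le Ca\ell\log(2m)$. Hence $m=O(a\ell\log(a\ell))$, which is $O(a\ell\log(2\ell))$ when $a\le\ell$.

Theorem 5 gives the second term of the minimum, and the bound on $M_\gamma$ when $a>\ell$, because
$$\ell^2\log(44a)=\ell^2\log(44\ell^2)+\ell^2\log(a/\ell^2)\le\ell^2\log(44\ell^2)+a .$$

For the lower bound, first take any $n<1/\gamma^2$ distinct points. As $\lambda\to\infty$, their Gram matrix under $G_{\lambda I}$ tends to the identity. The normalized function $\sum_iy_iG_{\lambda I}(x_i,\cdot)$ then has margin tending to $1/\sqrt n>\gamma$. Thus $M_\gamma(\mathcal G_\ell)\ge a/2-1$.

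Next let $D=\min\{\lfloor a/50\rfloor,\lfloor\ell/2\rfloor\}$ and consider the $D(\ell-D)$ points
$$x_{ij}=e_i+e_j,\qquad 1\le j\le D<i\le\ell .$$
Given labels $y_{ij}$, take orthonormal vectors $v_1,\dots,v_D$ and put
$$v_i=-\frac1{\sqrt D}\sum_{j\le D}y_{ij}v_j\qquad\text{for }i>D .$$
Let $A$ be one half of the Gram matrix of the unit vectors $v_1,\dots,v_\ell$. Then $x_{ij}^\top Ax_{ij}=1-y_{ij}/\sqrt D$.

If $\phi$ is a feature map of $G_A$, then $(1,\phi)$ is a feature map of $1+G_A$. The unit vector proportional to $(-e^{-1},\phi(0))$ gives the function
$$h(x)=\frac{G_A(0,x)-e^{-1}}{\sqrt{1+e^{-2}}}\in\mathcal F_{1+G_A}.$$
It satisfies
$$y_{ij}h(x_{ij})\ge\frac{1-e^{-1/\sqrt D}}{\sqrt{e^2+1}}\ge\frac1{5\sqrt D}\ge\gamma .$$
Hence $M_\gamma(\mathcal G_\ell)\ge D(\ell-D)=\Omega(\ell\min\{\ell,a\})$. ∎

**Discussion:**

1. With Lemma 1 and its proof, the theorem determines both sample complexities up to logarithmic factors. The parameter count $\ell^2$ is the right cost only while $\ell\le a$.
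2. Taking convex hulls does not change $U_{\mathbf x}$. The bound $Ca\ell\log(2m)$ therefore also holds for arbitrary mixtures of Gaussians with different covariance matrices.
3. By (1), the upper bounds hold without the offset as well. The lower bound $\ell\min\{\ell,a\}$ uses the offset, and we do not know the correct rate without it.

## 6 Conclusions

We have determined the worst-case sample complexity of large-margin classification with a learned kernel. The results are tight up to constants for linear families and for families of given pseudodimension, and up to logarithms for Gaussians with an offset. The additive estimate is essentially correct when nothing beyond the pseudodimension is known. For the two standard families it is polynomially too large in high dimension: at a fixed margin, their cost grows like the square root of the number of parameters. Closing the logarithmic gap for Gaussians and settling the offset-free case remain open.

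## A Proof of Lemma 5

Fix $x_1,\dots,x_m$. Put $T=9m^2$ and $\Lambda(u)=\max\{0,1-|u|/T\}$.

**Step 1: inserting a window.** Fix $A$ and let $w\sim N(0,2A)$. For $v\in\mathbb R^\ell$ and $q=v^\top Av$, we have $\mathbb E\cos(r\langle w,v\rangle)=e^{-r^2q}$ for all real $r$.

We also have $\Lambda(u)=\mathbb E\cos(\xi u)$, where $\xi$ has the symmetric density $(1-\cos T\xi)/(\pi T\xi^2)$. Therefore
$$\mathbb E_w\big[\cos\langle w,v\rangle\,\Lambda(\langle w,v\rangle)\big]=\mathbb E_\xi\,e^{-(1+\xi)^2q}.$$

For $r\ge1/2$, the derivative of $r\mapsto e^{-r^2q}$ is at most $4/e$ in absolute value, uniformly in $q\ge0$. Moreover, $\Pr\{|\xi|>\eta\}\le4/(\pi T\eta)$. Taking $\eta=1/(3m)$ gives
$$\Big|\mathbb E_w\big[\cos\langle w,v\rangle\,\Lambda(\langle w,v\rangle)\big]-e^{-q}\Big|\le\Big(\frac4e+\frac4\pi\Big)\frac1{3m}\le\frac1m .\tag{6}$$

**Step 2: decomposing into slabs.** Define $g:\mathbb R\to\mathbb R^2$ by $g(u)=(\cos u,\sin u)$ for $0\le u<T$, and $g(u)=0$ otherwise. Let $\tau$ be uniform on $[0,T)$. Two reals $u,u'$ lie in the same cell of the grid $\tau+T\mathbb Z$ with probability $\Lambda(u-u')$. Hence
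$$\mathbb E_\tau\sum_{k\in\mathbb Z}\big\langle g(u-\tau-kT),\,g(u'-\tau-kT)\big\rangle=\cos(u-u')\,\Lambda(u-u').$$
Applying (6) to all $m^2$ entries of the Gram matrix, we obtain for every $\sigma$
$$\sigma^\top(G_A)_{\mathbf x}\sigma\le m+\mathbb E_{w,\tau}\sum_{k\in\mathbb Z}\Big\|\sum_i\sigma_i\,g\big(\langle w,x_i\rangle-\tau-kT\big)\Big\|^2 .\tag{7}$$

**Step 3: a uniform bound for all slabs.** For an affine function $f:\mathbb R^\ell\to\mathbb R$, let $n_f$ be the number of $i$ with $0\le f(x_i)<T$, and put
$$v_i^f=g\big(\lfloor mf(x_i)\rfloor/m\big).$$
The vectors $v_i^f$ and $g(f(x_i))$ vanish for the same $i$ and otherwise differ by at most $1/m$. In particular, $\sum_i\|v_i^f\|^2=n_f$.

The array $(v_i^f)_{i\le m}$ is determined by the inequalities $f(x_i)\ge j/m$ for $i\le m$ and $0\le j\le mT$. These are at most $10m^4$ affine inequalities in $\ell+1$ variables. By (3), there are at most $N=(11m^4)^{\ell+1}$ different arrays. Define
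$$W=\max_{f:\,n_f>0}\frac1{n_f}\Big\|\sum_i\sigma_iv_i^f\Big\|^2 ,$$
which does not depend on $A$.

Each quantity under the maximum is a convex combination of two terms $\langle\sigma,p\rangle^2$ with unit vectors $p\in\mathbb R^m$. For a standard normal $\zeta$,
$$\mathbb E_\sigma e^{\langle\sigma,p\rangle^2/4}=\mathbb E_\zeta\mathbb E_\sigma e^{\zeta\langle\sigma,p\rangle/\sqrt2}\le\mathbb E_\zeta e^{\zeta^2/4}=\sqrt2 .$$
By convexity, $e^{\mathbb EW/4}\le\mathbb Ee^{W/4}\le\sqrt2N$. Thus $\mathbb EW\le4\log(\sqrt2N)$.

For every affine $f$,
$$\Big\|\sum_i\sigma_i\,g(f(x_i))\Big\|^2\le\Big(\sqrt{Wn_f}+\frac{n_f}m\Big)^2\le(2W+2)\,n_f .$$
For fixed $w$ and $\tau$, the slabs in (7) partition the sample, so their numbers $n_f$ sum to $m$. Consequently, for all $A$ simultaneously,
$$\sigma^\top(1+G_A)_{\mathbf x}\sigma\le\Big(\sum_i\sigma_i\Big)^2+(2W+3)\,m .$$
Taking expectations gives
$$U_{\mathbf x}(\mathcal G_\ell)\le4+8\log(\sqrt2N)\le C\ell\log(2m).\qquad∎$$
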